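# NEWTON'S METHOD WITH STEP HALVING: CONVERGENCE AND COST FOR COMPLEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with its usual safeguard: the step size $h$ is halved until $|f|$ falls by the factor $1-\sigma h$. For $\frac14\le\sigma\le\frac12$ and every nonconstant complex polynomial, the method converges to a zero from every starting point outside a set of Hausdorff dimension at most one. For $0<\sigma<\frac14$ the same holds if the critical points that are not zeros have multiplicity at most two. For a random monic polynomial with coefficients uniform in the unit disc, and a uniform starting point in that disc, the cost of reaching an approximate zero is bounded in probability, independently of the degree. In the worst case it is at least exponential in the degree.

**Key words.** Newton, Armijo rule, approximate zero, critical point, random polynomial

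**1.** In practice Newton's method is run with a test. One tries the full step, and halves it until the residual has decreased enough. The standard convergence theorem for this procedure assumes that the iterates keep away from points where the derivative vanishes. Our purpose is to remove that assumption for a complex polynomial, and then to estimate the cost.

Let $f$ be a nonconstant polynomial and fix $\sigma$ with $0<\sigma\le\frac12$. Put
$$N_h(z)=z-h\,\frac{f(z)}{f'(z)} .$$
Say that $h$ *passes* at $z$ if
$$|f(N_h(z))|\le(1-\sigma h)\,|f(z)|.$$
This is the rule of Armijo (1966), whose own constant was $\frac12$. Each use of the test is a *trial*. If $f(z)f'(z)\ne0$, every small $h$ passes.

ALGORITHM (SH). Given $z_0$, repeat the following for $k=0,1,2,\dots$.

(1) Try $h=1,\frac12,\frac14,\dots$ and let $h_k$ be the first that passes at $z_k$.

(2) Set $z_{k+1}=N_{h_k}(z_k)$.

We write $z_{k+1}=A(z_k)$, with the convention $A(z)=z$ when $f(z)f'(z)=0$. Arithmetic is exact.

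A *saddle* is a point $\theta$ with $f'(\theta)=0$ and $f(\theta)\neq0$. Its *order* $m\ge2$ is the order of vanishing of $f-f(\theta)$ at $\theta$. Our hypothesis is
$$\sigma\ge\tfrac14,\quad\text{or every saddle of } f \text{ has order at most }3. \tag{$*$}$$

THEOREM A. *Let $0<\sigma\le\frac12$ and let $f$ be a nonconstant polynomial. If $(*)$ holds, Algorithm (SH) converges to a zero of $f$ from every $z_0$ outside a set of Hausdorff dimension at most one. In particular it does so from almost every $z_0$.*

Thus every polynomial is covered when $\sigma\ge\frac14$, and almost every polynomial for smaller $\sigma$. The dimension bound is sharp, since for $z^2+1$ a real starting point has a real orbit.

Next we consider cost. Call $z$ an *approximate zero* if there is a zero $\zeta$ with
$$|N_1^k(z)-\zeta|\le 2^{1-2^k}|z-\zeta|\qquad(k\ge0),$$
and if the algorithm started at $z$ never halves its step. The first condition is the definition in Blum–Cucker–Shub–Smale (1998). All points near a simple zero satisfy both.

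Let $P_d(1)$ be the space of monic polynomials of degree $d$ whose coefficients have modulus at most one. Let $\mathbb D$ be the open unit disc. Give each its uniform probability measure.

THEOREM B. *Let $0<\sigma\le\frac12$.*

(a) *For every $\mu>0$ there is a number $N$, depending on $\mu$ and $\sigma$ but not on $d$, with the following property. For $(f,z_0)\in P_d(1)\times\mathbb D$, Algorithm (SH) reaches an approximate zero within $N$ trials, with probability at least $1-\mu$.*

(b) *Suppose that the zeros of $f$ are simple, that its saddles have order 2, and that $|f|$ takes distinct values at them. For $z_0\in\mathbb D$, the probability that more than $k$ iterations are needed to reach an approximate zero is at most $Ce^{-ck}$. Here $C,c>0$ depend on $f$ and $\sigma$.*

There are no restarts in (a), and only $f$ and $f'$ are evaluated. The proof gives no explicit value for $N$. The worst case behaves very differently.

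THEOREM C. *Let $0<\sigma\le\frac12$ and $r<1$. There is $c>0$ such that, for every large $d$, some $f\in P_d(1)$ has the following property. From every $z_0$ with $|z_0|\le r$,*
$$|f(z_k)|>2^{-d}\qquad\text{for all } k\le 2^{cd}.$$

These questions come from Shub–Smale (1986a), referred to below as [S-SII]. That paper uses an Euler iteration of high order, a fixed small step, and random restarts on $|z|=3$. It obtains $|f(z)|<\varepsilon$ in $O(d+|\log\varepsilon|)$ iterations on the average. Its authors remark that in practice one would test the steps $1,\frac12,\dots$, and they leave this unanalyzed. In their Problem 7 they suggest that starting in the unit disc might remove the factor $d$. We treat the first order iteration, with no lower limit on the step. For it, Theorem B(a) removes $d$ from the kind of probabilistic estimate introduced by Smale (1981).

Here is what was known about convergence. Newton's method with $h=1$ can fail on an open set of pairs $(f,z_0)$. McMullen (1987) showed that for $d\ge4$ no purely iterative rational algorithm is generally convergent. There is no conflict with Theorem A, since $A$ is only piecewise rational. The textbook theorem for the Armijo rule assumes a bound on the inverse of the derivative along the orbit; see Kelley (1995, Chap. 8). For real systems, Newton's method with a line search really can stall at a singular point; see Powell (1970) and Byrd–Marazzi–Nocedal (2004). Epureanu–Greenside (1998) studied the basins of the damped method numerically.

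The positive results that we know concern other algorithms. Shub–Smale (1986b) construct a generally convergent iteration using complex conjugation. Sumi (2021) takes $h$ random and complex. Kalantari (2020) and Truong (2022) change the direction of the step. Kim–Martens–Sutherland (2018) follow the inverse image of a ray, with steps computed from higher derivatives. We know of no earlier proof of almost everywhere convergence for Algorithm (SH) itself.

The geometry behind Theorem A is as follows. An orbit can fail only by converging to a saddle. The stable manifold theorem does not apply there, because each $N_h$ has a pole and the discontinuities of $A$ accumulate. But the failure of the larger steps carries information. It forces a trapped orbit to approach along a ridge of $|f|$. On the ridge, $A$ resembles a piecewise expanding map of an interval, whose expansion outweighs its cutting. We borrow two devices from the theory of such maps: the one-step growth estimate (see Chernov–Markarian (2006)) and the transfer operator (Lasota–Yorke (1973)).

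Theorems A, B and C are proved in §§2, 3 and 4 respectively.

**2.** We prove Theorem A in a more general form, which is needed in §3. Let $f$ be holomorphic and nonconstant on a domain $\Omega$. A trial with $N_h(z)\notin\Omega$ counts as a failure.

THEOREM D. *Let $0<\sigma\le\frac12$ and assume $(*)$. Outside a set of starting points of Hausdorff dimension at most one, every orbit either converges to a zero of $f$ or has no limit point in $\Omega$.*

Theorem A follows, since $|f(z_k)|$ decreases and the sublevel sets of a polynomial are compact.

LEMMA 1. *An orbit with a limit point in $\Omega$ converges to a zero or to a saddle.*

*Proof.* We may assume that $ff'$ vanishes at no $z_k$. Let $a\in\Omega$ be a limit point, so that $|f(z_k)|$ decreases to $|f(a)|$. If $f(a)f'(a)\neq0$, some fixed $h$ passes throughout a neighborhood of $a$. Then $|f|$ falls by a fixed factor infinitely often, which is impossible. So all limit points in $\Omega$ lie in the discrete set $\{ff'=0\}$.

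Let $m$ be the order of vanishing of $f-f(a)$ at $a$. For $z_k$ near $a$,
$$\sigma h_k|f(z_k)|\le |f(z_k)|-|f(a)|\le C|z_k-a|^m. \tag{1}$$
Dividing by $|f'(z_k)|$ gives $|z_{k+1}-z_k|\le C'|z_k-a|$. If the orbit did not converge to $a$, then for every small $\varepsilon$ it would meet the annulus $\varepsilon\le|z-a|\le(1+C')\varepsilon$ infinitely often. This would give a limit point with $ff'\ne0$. Q.E.D.

Fix a saddle of order $m$. The algorithm commutes with affine changes of variable, so we may put the saddle at $0$ and assume
$$W(z):=\log\frac{f(z)}{f(0)}=z^m(1+O(z)).$$
Then $N_h(z)=z-h/W'(z)$. Introduce
$$\lambda=\frac{h}{mz^m},\qquad Q(\lambda)=\int_0^1(1-t\lambda)^{m-1}dt=\frac{1-(1-\lambda)^m}{m\lambda}.$$
As $z\to0$ with $\lambda$ bounded,
$$N_h(z)=z\,(1-\lambda+O(z)),\qquad N_h'(z)=1+(m-1)\lambda+O(z). \tag{2}$$
Since $W(z)-W(N_hz)=h\int_0^1 W'(N_{th}z)/W'(z)\,dt$, we also have
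$$\frac1h\log\frac{(1-\sigma h)|f(z)|}{|f(N_hz)|}=\operatorname{Re}Q(\lambda)-\sigma+O(z). \tag{3}$$
The step $h$ passes exactly when the left side is nonnegative.

Call an orbit *trapped* if it converges to $0$ without reaching it. Write $\lambda_k=h_k/(mz_k^m)$.

LEMMA 2. *Along a trapped orbit $\lambda_k$ is bounded. Every limit point $\lambda$ of this sequence is nonzero and satisfies*
$$\operatorname{Re}Q(\lambda)\ge\sigma,\qquad \operatorname{Re}Q(2^j\lambda)\le\sigma\quad(j\ge1),\qquad \operatorname{Re}\frac{(1-\lambda)^m}{\lambda}\ge0. \tag{4}$$

*Proof.* By (1), $\lambda_k$ is bounded and $h_k\to0$. So for fixed $j\geq 1$ and large $k$, the step $2^jh_k$ was tried and failed. The first two conditions now follow from (3). Since $Q(0)=1$, they imply $\lambda\ne0$. The last condition is the limit of the inequality $m\operatorname{Re}W(z_{k+1})/h_k\ge0$. Q.E.D.

The next lemma says that a step taken off a ridge leads further off it. Arguments are taken in $(-\pi,\pi]$.

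LEMMA 3. *Suppose $m\le3$ or $\sigma\ge\frac14$. If $\lambda$ satisfies (4) and is not real, then*
$$\Big|\arg\frac{\lambda}{(1-\lambda)^m}\Big|>|\arg\lambda|.$$

*Proof.* By symmetry write $\lambda=re^{-i\phi}$ and $1-\lambda=qe^{i\alpha}$, with $\phi,\alpha\in(0,\pi)$. The first and last conditions of (4) read
$$0\le q^m\cos(\phi+m\alpha)\le\cos\phi-m\sigma r. \tag{5}$$
In particular $\phi<\pi/2$. We must show that $\cos(\phi+m\alpha)<\cos\phi$. For $q\ge1$ this follows from (5).

Let $q<1$. The triangle with vertices $0,1,\lambda$ then gives $\alpha<\pi-2\phi$. It is enough to prove that $m\alpha<2\pi-2\phi$. For $m=2$ this is immediate.

For $m=3$ we have $Q(\lambda)=1-\lambda+\lambda^2/3$. Letting $j\to\infty$ in (4) gives $\operatorname{Re}\lambda^2\le0$, so $\phi\ge\pi/4$. Hence $3\alpha<3\pi-6\phi\le2\pi-2\phi$.

For $m\ge4$ and $\sigma\ge\frac14$, (5) gives $r=2a\cos\phi$ with $a\le2/m\le\frac12$. With $\gamma=\pi-2\phi$ we have $1-\lambda=(1-a)+ae^{i\gamma}$, so
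$$\alpha=\frac\gamma2+\arctan\Big((2a-1)\tan\frac\gamma2\Big).$$
This is a convex function of $a$ on $[0,\frac12]$, and it equals $a\gamma$ at both ends. Hence $m\alpha\le ma\gamma\le2\pi-4\phi$.  Q.E.D.

For even $m$ the polynomial $Q$ is strictly decreasing on the real line, with $Q(0)=1$ and $Q(2)=0$. Define $\lambda_*\in(0,2)$ by $Q(\lambda_*)=\sigma$, and let $I=[\lambda_*/2,\lambda_*]$.

LEMMA 4. *Under $(*)$, a trapped orbit can exist only if $m$ is even. Along it, $\operatorname{dist}(\lambda_k,I)\to0$.*

*Proof.* Take a subsequence on which $\lambda_k\to\lambda$ and $|\arg\lambda|=\limsup|\arg\lambda_k|$. Suppose $\lambda$ is not real. By (2), $|\arg\lambda_{k+1}|$ tends along the subsequence to $|\arg(\lambda/(1-\lambda)^m)|$. By Lemma 3 this exceeds the upper limit, a contradiction.

Now (4) implies $\operatorname{Re}(1/\lambda)\ge m\sigma$, so all limit points are real and positive. For odd $m$ we have $Q(t)\to+\infty$ as $t\to+\infty$, and (4) has no positive solution. For even $m$ its positive solutions lie in $I$. Q.E.D.

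From now on $m$ is even. By (2), a step with $\lambda=t>0$ expands the metric $|dz|/|z|$ by approximately the reciprocal of
$$\rho(t)=\frac{|1-t|}{1+(m-1)t}.$$

LEMMA 5. *We have $\rho\le\frac47$ on $I$, and $\rho(\lambda_*/2)+\rho(\lambda_*)\le\frac{34}{35}$.*

*Proof.* Since $Q(3/(2m))\ge\frac23(1-e^{-3/2})>\frac12$, we have $m\lambda_*\ge\frac32$. Also $\rho(t)\le1/(1+mt)$ on $[0,1]$, and $\rho\le\frac13$ on $[1,2]$. Thus $\rho\le\frac47$ on $I$ and $\rho(\lambda_*)\le\frac25$. Q.E.D.

For $\delta>0$ let $E_\delta$ be the set of $z_0$ such that
$$0<|z_k|\le\delta^2\quad\text{and}\quad\operatorname{dist}(\lambda_k,I)\le\delta^2\qquad\text{for all }k\ge0.$$
This set is forward invariant. By Lemma 4, every trapped orbit enters it.

PROPOSITION 1. *Given $s>1$, the set $E_\delta$ has Hausdorff dimension at most $s$ for all small $\delta$.*

*Proof.* Fix $\kappa\in(0,1)$ with $(1+\kappa)(4/7)^{s-1}<1$. The error terms below refer to $\delta\to0$.

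Every $z\in E_\delta$ has the form $\omega|z|(1+O(\delta^2))$ with $\omega^m=1$. Call $\omega$ its direction. For nonempty $S\subset E_\delta$ put
$$R(S)=\sup_S|z|,\qquad \ell(S)=\sup_S\log|z|-\inf_S\log|z| .$$
Call $S$ a *piece* if its points have a common direction and $\ell(S)\le\delta$. Give a piece the weight
$$w(S)=R(S)^s\,(\ell(S)+\kappa\delta).$$

We claim that there is $\gamma<1$ with the following property. Every piece $S$ has a countable partition into sets $S_i$ such that each $A(S_i)$ is a piece, $A$ expands all distances on $S_i$ by a factor at least $b_i$, and
$$\sum_i b_i^{-s}\,w(A S_i)\le\gamma\, w(S). \tag{6}$$

Granting this, iterate $n$ times. A piece has diameter at most $2R$, and its weight is at least $R^s\kappa\delta$. So we obtain a cover of $S$ for which the sum of the $s$th powers of the diameters is at most $2^s(\kappa\delta)^{-1}\gamma^nw(S)$. This tends to zero. Since $E_\delta$ is a countable union of pieces, the proposition follows.

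To prove the claim, first divide $S$ according to the step used. At a point of $E_\delta$ where $h$ is used, $\log|z|$ is within $O(\delta^2)$ of the interval
$$\Big[\frac1m\log\frac{h}{m\lambda_*},\ \frac1m\log\frac{2h}{m\lambda_*}\Big].$$
For successive values of $h$ these intervals abut. So $S$ has at most two parts $S'$, and
$$\sum\ell(S')\le\ell(S)+O(\delta^2).$$
On each part $\lambda=t+O(\delta)$ for some $t\in I$. If there are two parts, we may take the two values of $t$ to be $\lambda_*/2$ and $\lambda_*$.

Fix a part $S'$ and write $R=R(S)$. By (2), $N_h'=1+(m-1)t+O(\delta)$ on the convex hull of $S'$. So $A$ expands distances on $S'$ by at least $b=1+(m-1)t-O(\delta)$. Moreover, with $x=|z|$,
$$A(z)=\omega\Big(x-\frac{h}{mx^{m-1}}\Big)+O(\delta^2R)=\omega R\,(1-t+O(\delta)).$$
The first expression shows that the values of $|A|$ on $S'$ lie in an interval of length at most
$$R\,(b+O(\delta))\,(\ell(S')+O(\delta^2)). \tag{7}$$

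Suppose first that $|1-t|\ge\sqrt\delta$. Then the points of $A(S')$ have a common direction, and
$$\ell':=\ell(AS')\le(1+O(\sqrt\delta))\,\rho(t)^{-1}(\ell(S')+O(\delta^2)).$$
Cut $A(S')$ by circles into at most $1+\ell'/\delta$ pieces. Their total weight is at most $R(AS')^s((1+\kappa)\ell'+\kappa\delta)$. Their contribution to the left side of (6) is therefore at most
$$R^s\big[(1+\kappa)\rho(t)^{s-1}\ell(S')+\rho(t)^s\kappa\delta+o(\delta)\big].$$

Suppose next that $|1-t|<\sqrt\delta$. Cut $A(S')$ by direction and by the annuli $e^{-(j+1)\delta}<|z|\le e^{-j\delta}$. The annuli that occur have outer radii $R_j\le3\sqrt\delta R$. By (7) their total width is $O(\delta R)$, so $\sum\delta R_j=O(\delta R)$. The contribution to (6) is at most
$$2m\sum_j\delta R_j^s=O(\delta^{(s-1)/2})\,\delta R^s=o(\delta)R^s .$$

Adding over the parts and using Lemma 5, we bound the left side of (6) by
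$$R^s\big[(1+\kappa)(4/7)^{s-1}\ell(S)+\tfrac{34}{35}\kappa\delta+o(\delta)\big].$$
This proves the claim for small $\delta$. Q.E.D.

*Proof of Theorem D.* Fix a saddle and $s>1$. Each $N_h$ is meromorphic with a pole at the saddle, and hence is nonconstant. It is therefore locally bi-Lipschitz off a countable set. So taking inverse images under $A$ does not increase Hausdorff dimension.

An orbit converging to the saddle either lands on it or enters $E_\delta$. By Proposition 1, the starting points of such orbits form a set of dimension at most $s$. Let $s\to1$, take the union over the countably many saddles, and apply Lemma 1. Q.E.D.

**3.** To prove Theorem B we need to know how area is carried past a saddle of order 2. We write $|B|$ for the area of a Borel set $B$.

Twice we use the following fact. If the second derivative of a holomorphic function has positive real part on a disc, then the function takes no value at three distinct points there. Indeed, its second divided differences are positive multiples of averages of the second derivative.

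PROPOSITION 2. *Let $F$ be holomorphic on a domain containing $\overline{\mathbb D}$, with $F(0)=1$, $F'(0)=0$, $F''(0)=2$ and $|F'''|\le K$ on $\overline{\mathbb D}$. Let $A$ be the step halving map of $F$. There is $\beta=\beta(\sigma)>0$ such that the following holds for all $\epsilon$ sufficiently small in terms of $\sigma$ and $K$. If*
$$U=\{0<|u|<\epsilon\},\qquad \psi(u)=|u|^{-3/2}\exp(\beta|\arg u^2|),$$
*then for every Borel set $B\subset\mathbb C$,*
$$\int_{U\cap A^{-1}B}\psi\le\frac9{10}\int_B\psi .$$

*Proof.* By the change of variables formula it suffices to prove, for $w\ne0$, that
$$\sum_{u\in U,\ A(u)=w}\frac{\psi(u)}{\psi(w)\,|N_h'(u)|^2}\le\frac9{10}. \tag{8}$$
In each term, $h$ is the step used at $u$.

Each value of $h$ contributes at most two terms. To see this, put $p=F'/F=2u+O(u^2)$. The equation for $u$ is $(u-w)p(u)=h$. If it has two solutions in $U$, the derivative of the left side has mean zero on the segment joining them. This forces $w=O(\epsilon)$. The second derivative is then $4+O(\epsilon)$, so there is no third solution.

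In this proof define $\lambda$ exactly by $w=u(1-\lambda)$. It differs from the $\lambda$ of §2 by a factor $1+O(\epsilon)$. With $J(\lambda)=\lambda/(1-\lambda)^2$ we have, whatever the size of $\lambda$,
$$\lambda=\frac{h}{2u^2}(1+O(\epsilon)),\qquad J(\lambda)=\frac{h}{2w^2}(1+O(\epsilon)),\qquad N_h'(u)=1+\lambda(1+O(\epsilon)).$$
So, up to factors $1+O(\epsilon)$, the values of $|J|$ in (8) belong to a geometric progression of ratio 2. Each member of the progression occurs at most twice.

Let $R$ be a large constant. If $|\lambda|\le R$, then $h$ passed and $2h$ failed. Since $Q(\lambda)=1-\lambda/2$, formula (3) gives
$$\tfrac12-O_R(\epsilon)\le\operatorname{Re}\lambda\le2+O_R(\epsilon). \tag{9}$$
Thus $\lambda$ is never near $-1$. Up to a factor tending to 1 with $\epsilon\to0$, a term of (8) equals
$$\frac{|\lambda|^{3/4}}{|1+\lambda|^2}\,|J(\lambda)|^{-3/4}\,e^{-\beta\Delta(\lambda)},\qquad \Delta(\lambda)=|\arg J(\lambda)|-|\arg\lambda| .$$
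From $J^{-1/2}=\lambda^{-1/2}-\lambda^{1/2}$ we get, for nonreal $\lambda$,
$$\tan\frac{|\arg J|}{2}=\frac{1+|\lambda|}{\big|1-|\lambda|\big|}\,\tan\frac{|\arg\lambda|}{2}.$$
Hence $\Delta>0$ off the real axis, while $\Delta=0$ on it. We divide the terms into three classes.

The terms with $|\lambda|>R$ are $O(|J|^{1/2})$, with $|J|=O(1/R)$. They sum to $O(R^{-1/2})$.

On the interval $[\frac12,2]$ we have $J\ge2$ and $\lambda^{3/4}/(1+\lambda)^2\le\lambda^{-1/4}/4\le2^{-7/4}$. So the terms with $\lambda$ within $\tau$ of this interval sum to at most
$$2\cdot2^{-7/4}\sum_{j\ge1}2^{-3j/4}+O(\tau)<0.88+O(\tau).$$

Fix $R$ and $\tau$ so that these two classes total less than $0.89$. For small $\epsilon$, (9) confines the remaining $\lambda$ to a fixed compact set of nonreal numbers. On that set $|J|$ is bounded above and below, so the number of remaining terms is bounded. Also $\Delta$ has a positive minimum there. Choose $\beta$ so that these terms sum to less than $0.005$. Finally choose $\epsilon$ small. Q.E.D.

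Iterating the proposition gives two estimates:
$$|\{u: u,Au,\dots,A^ku\in U\}|\le C(9/10)^k, \tag{10}$$
$$|\{u\in U:\text{the first iterate outside }U\text{ lies in }B\}|\le C\int_B|w|^{-3/2}. \tag{11}$$
Given discs such as $U$ about some saddles, we group the iterations into *moves*. From a point in one of the discs, a move continues until the orbit leaves that disc. From any other point, a move is a single iteration. Let $\Gamma$ be the map performing one move.

*Proof of Theorem B(b).* Let $X$ be a compact sublevel set of $|f|$ containing $\mathbb D$. Choose $\eta>0$ so that all points with $|f|<\eta$ are approximate zeros. About each saddle choose a disc to which Proposition 2 applies after rescaling. Take the discs so small that the ranges of $|f|$ on them are disjoint.

On the part of $X\cap\{|f|\ge\eta\}$ outside the discs, the step is bounded below. So only a bounded number of iterations start there. Between two such iterations, each disc is visited at most once. Hence an approximate zero is reached within a bounded number of moves. If there are no saddles, we are done.

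Otherwise each $N_h$ is a nonconstant rational function. Only finitely many values of $h$ occur outside the discs. Together with (11), this gives $C$ and $\alpha>0$ such that $|X\cap\Gamma^{-1}B|\le C|B|^\alpha$ for $B\subset X$. Apply this a bounded number of times to the sets in (10). The starting points for which some move lasts more than $k$ iterations then have exponentially small area. Q.E.D.

For part (a), let $a_0,a_1,\dots$ be independent and uniform in $\mathbb D$, and put
$$g(z)=\sum_{j\ge0}a_jz^j,\qquad f_d(z)=z^d+\sum_{j<d}a_jz^j .$$
Then $f_d$ is uniform in $P_d(1)$, and $f_d\to g$ locally uniformly on $\mathbb D$. We run the algorithm on $g$, with $\Omega=\mathbb D$. The main task is to exclude orbits that tend to the unit circle by jumping from saddle to saddle.

Write $t=2^{-n}$. A point has *level* $n$ if $t/2<1-|z|\le t$. Such a point is *bad* if
$$|g(z)|\le n\quad\text{and}\quad|g'(z)|\le2nt^{-5/4}.$$
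Let $\mathcal A_n$ be the wider annulus $t/4\le1-|z|\le2t$.

LEMMA 6. *Almost surely the following hold for all large $n$.*

(a) *$|g^{(k)}|\le nt^{-k-1/2}$ on $\mathcal A_n$ for $k\le3$.*

(b) *There is a set of at most $n^6$ saddles such that every bad point of level $n$ is within $3n^4t^{5/4}$ of one of them. Each of these saddles $\theta$ satisfies*
$$n^{-2}\le|g(\theta)|\le n^6,\qquad n^{-3}\le t^{5/2}|g''(\theta)|\le n .$$

*Proof.* Put $X_k=t^{k+1/2}g^{(k)}$. At a point of $\mathcal A_n$, the sum of the squared moduli of the coefficients of the $a_j$ in $X_k$ is bounded. So Hoeffding's inequality gives $\Pr(|X_k|>n/2)\le4e^{-cn^2}$. Deterministically $|g^{(k+1)}|\le Ct^{-k-2}$. A union bound over a net of $t^{-O(1)}$ points and the Borel–Cantelli lemma give (a).

Next, $(X_0,X_1,X_2)$ has a density on $\mathbb C^3$ bounded by a constant, uniformly for $z\in\mathcal A_n$ and large $n$. Indeed,
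$$(X_0,\ zX_1,\ z^2X_2)=\sum_j a_jz^j\,t^{1/2}\,\big(1,\ tj,\ t^2j(j-1)\big).$$
The terms with $j\le1/t$ form a log-concave random vector, being a linear image of the uniform measure on a polydisc. Its covariance is bounded below, by comparison with the Gram matrix of $1,x,x^2$ on $[0,1]$. In fixed dimension, a log-concave density with covariance bounded below is bounded above; see Lovász–Vempala (2007). Adding the other, independent terms preserves this bound.

Take a $t^{5/4}$-net of $\mathcal A_n$ with $O(t^{-3/2})$ points. By (a), a net point $y$ nearest to a bad point satisfies
$$|X_0(y)|\le4nt^{1/2},\qquad|X_1(y)|\le3nt^{1/4}.$$
The expected number of net points satisfying these inequalities is $O(n^4)$. The expected number that also have $|X_2(y)|\le2n^{-3}$ is $O(n^{-2})$. By Markov's inequality and Borel–Cantelli, eventually there are at most $n^6$ of the first kind and none of the second.

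On the disc of radius $t^{9/8}$ about such a point $y$, (a) gives $g''=g''(y)(1+o(1))$. By Rouché's theorem, $g'$ has a zero $\theta$ with $|\theta-y|\le2n^4t^{5/4}$. Integrating $g'$ gives $|g(\theta)|\le n^6$.

It remains to bound $|g(\theta)|$ below. Take an $n^{-2}t^{5/4}$-net with $O(n^4t^{-3/2})$ points. If $|g(\theta)|<n^{-2}$, some point of this net has $|X_1|\le n^{-1}t^{1/4}$ and $|X_0|\le2n^{-2}t^{1/2}$. That event has probability $O(n^{-2})$, and Borel–Cantelli applies again. Q.E.D.

PROPOSITION 3. *For almost every $(g,z_0)$, the orbit converges to a simple zero of $g$ in $\mathbb D$.*

*Proof.* Almost surely $g$ and $g'$ have only simple zeros. This follows by conditioning on all coefficients except $a_0$, or except $a_1$. Also, almost surely no $N_h$ is constant. By Theorem D, it suffices to show that the starting points of orbits tending to the unit circle have area zero.

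Such an orbit eventually consists of bad points. Indeed, $|g|$ is bounded along it. Suppose that a point $z$ of high level $n$ has $|g(z)|\le n$ and is not bad. Put $b=|g(z)/g'(z)|$ and $K=nt^{-5/2}$. Then $|g''|\le K$ on the disc of radius $2b$ about $z$, and $Kb\le|g'(z)|/4$. The full step therefore multiplies $|g|$ by at most $\frac18$, and $|g'|$ by at least $\frac34$. The same conditions hold at the new point, with $b$ divided by at least 6. So the orbit converges inside $\mathbb D$.

Now fix a saddle $\theta$ from Lemma 6(b), and put
$$F(u)=\frac{g(\theta+su)}{g(\theta)},\qquad s^2=\frac{2g(\theta)}{g''(\theta)} .$$
In this coordinate let $C_\theta=\{|u|\le n^6\}$ and $D_\theta=\{|u|\le t^{-1/20}\}$. The bad points attached to $\theta$ lie in $C_\theta$. On $D_\theta$ we have $|F'''|\le n^{O(1)}t^{1/4}$. So $F-(1+u^2)$ and its first two derivatives tend to zero uniformly there.

Let $\Pi_\theta(u)$ be the first iterate outside $D_\theta$, if there is one. We claim that
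$$|C_\theta\cap\Pi_\theta^{-1}B|\le n^{O(1)}\,t^{3/40}\,|B|. \tag{12}$$

Take $U$ from Proposition 2 with $K=1$. Consider an orbit that starts in $C_\theta$ and leaves $D_\theta$. Until it leaves, $|F|\le2n^{12}$, and hence $|u|\le2n^6$. A step from outside $U$ has length $O(n^6)$. So the exit is made from a point of $U$, and its length forces $u=o(1)$ at that point. By monotonicity, $|F|\ge1-o(1)$ at all earlier points.

At the earlier points outside $U$, the ratio $|F|/|F'|^2$ is bounded. Taylor's formula then gives $h\ge h_{\min}>0$, with $h_{\min}$ independent of $n$. So there are $O(\log n)$ such points, and the exit takes $O(\log n)$ moves.

At these points
$$N_h'(u)=1-\frac h2+\frac{h}{2u^2}+o(1).$$
The main term vanishes only when $u^2=-h/(2-h)$, and there $|1+u^2|\le1-h_{\min}/2$. Since $|F|\ge1-o(1)$, the derivative is bounded away from zero. Moreover $N_h$ is at most two-to-one on these points, because $(u-w)F'-hF$ has second derivative $4-2h+o(1)$.

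Thus, restricted to the orbits under consideration, one move satisfies $|\Gamma^{-1}B|\le C|B|$. For moves from $U$ this is (11). For the last move $B$ lies outside $D_\theta$, and (11) gives the better bound $Ct^{3/40}|B|$. Compose these bounds and sum over the $O(\log n)$ possible numbers of moves. This proves (12), which is unchanged on returning to the coordinate $z$.

Choose $n_1$ so large that the constants in (12), summed over all levels $n\ge n_1$ and their saddles, total at most $\frac12$. Let $Z$ be the set of points whose orbits tend to the circle and consist entirely of bad points of level at least $n_1$. Then
$$Z\subset\bigcup\big(C_\theta\cap\Pi_\theta^{-1}Z\big),$$
so $|Z|\le\frac12|Z|$ and $|Z|=0$. Every orbit tending to the circle enters $Z$, and inverse images of null sets are null. Q.E.D.

*Proof of Theorem B(a).* First we dispose of ties. Fix $z$ and $h$, and condition on $g(z)$, $g'(z)$ and $a_3,a_4,\dots$. This determines $w=N_h(z)$, which almost surely differs from $z$. If $w\in\mathbb D$, then $g(w)$ is a constant plus $a_2(w-z)^2$, and $a_2$ has a conditional density. So equality in the test has probability zero. The event $|w|=1$ also has probability zero.

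By Fubini's theorem, and since inverse images of null sets are null, almost surely neither event occurs anywhere along the orbit of $z_0$. Similarly, almost surely no iterate is a zero of $gg'$.

By Proposition 3 the orbit for $g$ converges to a simple zero. Some open disc about this zero consists of approximate zeros of $f_d$ for all large $d$. Let $T(g,z_0)<\infty$ be the number of trials made before the orbit enters this disc.

Apply the same sequence of steps to $f_d$. The iterates and trial points converge to those for $g$. So every test at a trial point in $\mathbb D$ eventually has the same outcome for $f_d$ as for $g$.

It remains to treat a trial point $w_d\to w$ with $|w|>1$. We show that $|f_d(w_d)|\to\infty$ in probability, so that this trial fails for $f_d$ too. We may restrict to an event $r_0\le|1/w|\le r_1$, with $0<r_0<r_1<1$. Write
$$f_d(x)=x^dp_d(1/x),\qquad p_d(y)=1+a_{d-1}y+\dots+a_0y^d .$$
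The $p_d$ are uniformly Lipschitz on compact subsets of $\mathbb D$. Approximate $1/w$ in probability by a variable $y$ with values in the same annulus, depending only on $z_0$ and finitely many $a_j$. For large $d$, the coefficient $a_{d-1}$ is independent of $y$ and of the other coefficients. Therefore
$$\Pr(|p_d(y)|\le\eta)\le\eta^2/r_0^2 .$$
It follows that $1/p_d(1/w_d)$ is bounded in probability, while $|w_d|^d\to\infty$.

So, with probability tending to one as $d\to\infty$, the algorithm for $f_d$ needs at most $T(g,z_0)$ trials. This proves the assertion for all large $d$. For each of the finitely many remaining degrees, Theorem A shows that the number of trials is almost surely finite. Q.E.D.

**4.** We now prove Theorem C. The polynomial will send the whole disc $|z|\le r$ along a chain of inflection points. At each of them the distance to a certain real orbit is squared. That real orbit ends by being trapped at a saddle.

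We may assume $r\ge\frac34$. Let $K_0=\{|z|\le r\}$. Choose closed discs $K_1,K_2\subset\mathbb D$ with centers in $(r,1)$, so that the three discs are disjoint and $K_2$ lies to the right of $K_1$. Let $K_2$ have center $\theta$ and radius $3\varrho$, and put $b=\theta+2\varrho$.

Let $H$ be a small negative power of 2, independent of $n$ and $d$. Let $y$ be a parameter in
$$Y=[\theta-2\sqrt H,\ \theta-\tfrac12\sqrt H].$$
Let $x_0<\dots<x_{n-1}$ be equally spaced points spanning a fixed real interval in the interior of $K_1$. Put $x_n=y$. Define
$$q_0(z)=\frac{4(x_0-z)}{x_0-r},\qquad q_2(z)=4^{-n}\big(1+(z-\theta)^2\big).$$
Let $q_1$ be the polynomial of degree less than $3n$ with
$$q_1(x_i)=4^{-i},\qquad q_1'(x_i)=-\frac{4^{-i}}{x_{i+1}-x_i},\qquad q_1''(x_i)=0\qquad(i<n). \tag{13}$$

LEMMA 7. *For each constant $B$ there is $B'$ with the following property. For large $n$ and $d\ge B'n$ there is a real polynomial $P$, depending continuously on $y$, such that, with $F=P+(z/b)^d$:*

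(a) *$F$ satisfies (13), and $b^dF\in P_d(1)$;*

(b) *$|P-q_\nu|\le e^{-Bn}$ on a fixed neighborhood of $K_\nu$, for $\nu=0,1,2$;*

(c) *$|z/b|^d\le e^{-Bn}$ for $|z|\le\theta+\frac32\varrho$, and $F\ge1$ on $[\theta+3\varrho,\infty)$.*

*Proof.* The Lagrange polynomials $\ell_i$ for the nodes are bounded by $e^{O(n)}$ on $|z|\le2$, because
$$\prod_{j\ne i}|x_i-x_j|\ge(c/n)^{n-1}\,i!\,(n-1-i)!\ge e^{-O(n)} .$$
A polynomial with prescribed 2-jets at the nodes is a sum of the $\ell_i^3$ multiplied by quadratics. So this interpolation amplifies the data by at most $e^{O(n)}$. In particular $|q_1|\le e^{O(n)}$ on $|z|\le2$.

A function holomorphic near a compact set with connected complement can be approximated there by polynomials at a geometric rate; see Walsh (1969, Chap. IV). Apply this to slightly enlarged discs. For each constant $L$ we obtain real polynomials $\chi_\nu$ of degree $O(Ln)$ that are within $e^{-Ln}$ of 1 near $K_\nu$, and of 0 near the other two discs. By Cauchy's estimates on $K_0$, their coefficients are at most $e^{O(Ln)}$.

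Start with $\sum\chi_\nu q_\nu$, and add the interpolating polynomial that makes $F$ satisfy (13) exactly. Call the result $P$. If $L$ and then $B'$ are large, the correction is so small that (b) holds.

The degree of $P$ is $O(Ln)$, and its coefficients are at most $e^{O(Ln)}$. These bounds do not depend on $B'$. Increasing $B'$ therefore gives (c) and $b^dF\in P_d(1)$. Q.E.D.

Put $f=b^dF$ and $G=4^nF$. The algorithm is the same for $f$, $F$ and $G$.

LEMMA 8. *If $B$ and then $n$ are large, then $|z_{n+1}-y|\le2^{-2^n}$ for every $z_0\in K_0$.*

*Proof.* By (13), $N_1(x_i)=x_{i+1}$ and $N_1'(x_i)=0$ for $i<n$. Also $|F'(x_i)|\ge4^{-n}$ and $|F(x_{i+1})|\le\frac13|F(x_i)|$. Near the nodes and near $y$, the first three derivatives of $F$ are at most $e^{O(n)}$, with a constant independent of $B$.

So there is $M=e^{O(n)}$, independent of $B$, with the following property. If $|z-x_i|\le1/M$, then $h=1$ passes at $z$, and
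$$|N_1(z)-x_{i+1}|\le M|z-x_i|^2 .$$
On $K_0$ we have $N_1=x_0+O(e^{-Bn})$. For large $B$ the first full step therefore passes and lands within $1/(2M)$ of $x_0$. Each of the next $n$ steps at least squares the quantity $M|z-x_i|$. Q.E.D.

On $|z-\theta|\le\frac32\varrho$ we have $G=1+(z-\theta)^2+o(1)$ as $n\to\infty$. So $G$ has a real saddle $\theta'=\theta+o(1)$, and it increases on $[\theta',\theta+\varrho]$. By Lemma 7, $G\ge1+\varrho^2/2$ on $[\theta+\varrho,\infty)$.

Choose $j$ with $2^{-j}<\sigma$. Define
$$H_k=4^{-jk}H,\qquad y_0=y,\qquad y_{k+1}=N_{H_k}(y_k).$$

LEMMA 9. *If $H$ is small and $n$ is large, there is $y\in Y$ such that $\theta'-y_k\asymp\sqrt{H_k}$ for all $k$. For this $y$, the step $H_k$ passes at $y_k$ and every larger step fails. In each of these tests, written for $G$, the two sides differ by at least $cH_k$.*

*Proof.* Put $a=G''(\theta')/G(\theta')=2+o(1)$ and $\Lambda_k=H_k/(a(y_k-\theta')^2)$. This is the parameter $\lambda$ of §2. Fix a closed interval $I'\subset(1-\sigma,1)$ with $1-2^{-j}$ in its interior. If $\Lambda_k\in I'$ and $y_k<\theta'$, then (2) gives $y_{k+1}<\theta'$ and
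$$\Lambda_{k+1}=\frac{4^{-j}\Lambda_k}{(1-\Lambda_k)^2}+O(\sqrt H).$$
For small $H$ this sends the left end of $I'$ to the left of $I'$, and the right end to the right of $I'$.

As $y$ traverses $Y$, the number $\Lambda_0$ crosses $I'$. By the intermediate value theorem we obtain nested closed intervals of parameters. On the $k$th of them, $\Lambda_0,\dots,\Lambda_k\in I'$, and $\Lambda_k$ runs from one end of $I'$ to the other. Take $y$ in their intersection.

On $I'$ we have $Q(\Lambda)=1-\Lambda/2>\sigma$ and $Q(2\Lambda)=1-\Lambda<\sigma$. By (3), $H_k$ passes and $2H_k$ fails, with the required margins. Since $2\Lambda>1$ on $I'$, the trial point for $2H_k$ lies just to the right of $\theta'$. Larger steps give points further right, where $G$ is at least as large. They fail by at least the same margin. Q.E.D.

*Proof of Theorem C.* Fix $B$ as in Lemma 8, take $B'\ge10$ as in Lemma 7, and let $n=\lfloor d/B'\rfloor$. Take $y$ from Lemma 9.

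Consider the disc of radius $c\sqrt{H_k}$ about $y_k$, with $c$ a small constant. On it, all the maps $N_h$ and their derivatives are bounded by $e^{O(k+1)}$. On a disc of radius $e^{O(k+1)}$ about the origin, $|G'|\le e^{O(d(k+1))}$. So by Lemma 9 there is a constant $C$ such that the algorithm chooses the step $H_k$ at every $z$ with
$$|z-y_k|\le e^{-Cd(k+1)} .$$
For such $z$, (2) gives $|A(z)-y_{k+1}|\le3|z-y_k|$.

By Lemma 8, every orbit from $K_0$ therefore follows $(y_k)$ as long as $3^k2^{-2^n}\le e^{-Cd(k+1)}$. This holds for $k\le c'2^n/d$. Throughout that time
$$|f|\ge\tfrac12\,b^d4^{-n}>2^{-d}.$$
Since $n$ is proportional to $d$, the theorem follows. Q.E.D.

**5.** We close with some limitations and open questions.

(1) Theorem A is not proved when $\sigma<\frac14$ and $f$ has a saddle of order at least 4. An example is $z^d-1$ with $d\ge4$ and the common choice $\sigma=10^{-4}$. The hypothesis enters only through Lemma 3. Without it, an accepted step may cross a valley and land near another ridge. We expect convergence almost everywhere in this case too.

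The proof uses the value of $\sigma$ only as $h\to0$. So one may keep any positive constant below $\frac14$ for steps above a fixed threshold, however small, and use $\frac14$ for the smaller steps. With that test, the conclusion of Theorem A holds for every polynomial.

(2) Theorem B(a) is a bound in probability. Is the mean number of trials over $P_d(1)\times\mathbb D$ bounded independently of $d$? One would also like to start at $0$ or on the unit circle. Our notion of approximate zero is not the one in [S-SII], and we do not estimate the wedge angle $\Theta_{f,z}$ asked about there.

(3) The starting points in Theorem C lie inside the unit disc. It remains possible that step halving, restarted at random on $|z|=3$, has polynomial average cost for every $f\in P_d(1)$.

(4) Does Theorem A extend to proper polynomial maps $\mathbb C^n\to\mathbb C^n$, with an exceptional set of measure zero? The singular points are then no longer isolated, and inequality (1) has no evident analogue.

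## REFERENCES

L. ARMIJO (1966), Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math., 16, pp. 1–3.

L. BLUM, F. CUCKER, M. SHUB AND S. SMALE (1998), *Complexity and Real Computation*, Springer, New York.

R. BYRD, M. MARAZZI AND J. NOCEDAL (2004), On the convergence of Newton iterations to non-stationary points, Math. Program., 99, pp. 127–148.

N. CHERNOV AND R. MARKARIAN (2006), *Chaotic Billiards*, American Mathematical Society, Providence.

B. EPUREANU AND H. GREENSIDE (1998), Fractal basins of attraction associated with a damped Newton's method, SIAM Rev., 40, pp. 102–109.

B. KALANTARI (2020), The robust Newton method for polynomials and its polynomiography, arXiv:2003.00372.

C. T. KELLEY (1995), *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia.

M.-H. KIM, M. MARTENS AND S. SUTHERLAND (2018), Geometry of polynomials and root-finding via path-lifting, Nonlinearity, 31, pp. 414–457.

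A. LASOTA AND J. YORKE (1973), On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc., 186, pp. 481–488.

L. LOVÁSZ AND S. VEMPALA (2007), The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, 30, pp. 307–358.

C. MCMULLEN (1987), Families of rational maps and iterative root-finding algorithms, Ann. of Math., 125, pp. 467–493.

M. J. D. POWELL (1970), A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations*, P. Rabinowitz, ed., Gordon and Breach, London, pp. 87–114.

M. SHUB AND S. SMALE (1986a), Computational complexity: on the geometry of polynomials and a theory of cost: II, SIAM J. Comput., 15, pp. 145–161.

——— (1986b), On the existence of generally convergent algorithms, J. Complexity, 2, pp. 2–11.

S. SMALE (1981), The fundamental theorem of algebra and complexity theory, Bull. Amer. Math. Soc. (N.S.), 4, pp. 1–36.

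H. SUMI (2021), Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods, Comm. Math. Phys., 384, pp. 1513–1583.

T. T. TRUONG (2022), Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations, arXiv:2209.05378.

J. L. WALSH (1969), *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., American Mathematical Society, Providence.
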